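# A sharp estimate for lower limits of the Hoffman constant in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Jourani and Zagrodny estimated the lower limit of the Hoffman constant $\alpha$ of a denumerable parametric system of affine inequalities in reflexive and in weakly compactly generated spaces. They left the case of general Banach spaces open. We compare $\alpha$ with a number $\beta$ determined by finite convex combinations of the constraints. For every Banach space and every index set we prove that $\alpha\le\beta\le\alpha+\gamma$, where $\gamma$ is a double-limit defect of the gradients, equal to zero in reflexive spaces. Over the programs whose gradients approach a translate of a given bounded set, the supremum of the gaps between the lower limits of $\beta$ and $\alpha$ is exactly the defect of that set. It follows that the convex hull criterion of Jourani and Zagrodny is valid in a Banach space if and only if the space is reflexive. For Lipschitz data we obtain a criterion for the Lipschitz-like property of the admissible sets.

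**Keywords** Parametric programming · Hoffman constant · Error bound · Double limits · Krein–Šmulian theorem · Reflexivity

**Mathematics Subject Classification** 49J53 · 90C31 · 90C34 · 46B10

## 1 Introduction

Consider a real Banach space $X$, a nonempty set $I$, a metric space $(T,d_T)$ and the inequalities

$$\langle a_i^*(t),x\rangle+b_i(t)\le 0,\qquad i\in I, \tag{1}$$

where $a_i^*:T\to X^*$ and $b_i:T\to\mathbb R$. Let $f(t,x)$ be the supremum of the left-hand sides, and let $K_f(t):=\{x: f(t,x)\le0\}$ be the admissible set. The Hoffman constant of (1) is

$$\alpha_f(t):=\inf\{d(0,\partial_xf(t,x)):\ 0<f(t,x)<\infty\}, \tag{2}$$

with $\inf\emptyset=\infty$. Suppose that $f(t,\cdot)$ is proper. If $K_f(t)=\emptyset$, then $\alpha_f(t)=0$ by Ekeland's principle. Otherwise, by [1,6], $\alpha_f(t)$ is the best constant $c$ in Hoffman's error bound [11]

$$c\,d(x,K_f(t))\le f(t,x),\qquad x\notin K_f(t). \tag{3}$$

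Jourani and Zagrodny [12] showed that, for Lipschitz data, the inequality $\liminf_{t\to t_0}\alpha_f(t)>0$ makes $K_f$ Lipschitz-like at $t_0$. They gave two kinds of sufficient conditions for this inequality in denumerable systems. In reflexive spaces it suffices that a convex hull of gradients stay away from zero [12, Theorems 4.8 and 4.11]. In weakly compactly generated spaces they used a weak\* closed convex hull [12, Theorem 4.14]. They posed the extension to general Banach spaces as an open problem.

For continuous $f(t,\cdot)$, the weak\* condition extends by a known formula for the subdifferential of a supremum [10]; see Remark 4.4. The difficulty lies in dispensing with the weak\* closure. It does not arise for compact index sets and norm continuous data, the setting of the Hoffman constants in [2] and [18, Sect. 4]. The stability theory of [13] works with the subdifferential of $f$ itself. Closest to our question are Cánovas, López, Mordukhovich and Parra [3, Lemma 4.3 and Example 4.4]. Under the strong Slater condition, they express $d(x,K_f(t))$ through a weak\* closed convex hull of the data. They remove the closure in reflexive spaces and show that this can fail in $c_0$.

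We determine how much is lost when the closure is removed. For $f(t,x)<\infty$ and $\varepsilon>0$ put

$$S(t,x,\varepsilon):=\big\{a:\ \exists b,\ (a,b)\in\operatorname{conv}\{(a_i^*(t),b_i(t)):i\in I\},\ \langle a,x\rangle+b\ge f(t,x)-\varepsilon\big\},$$

$$\beta_f(t,x):=\sup_{\varepsilon>0}d(0,S(t,x,\varepsilon)),\qquad \beta_f(t):=\inf\{\beta_f(t,x):0<f(t,x)<\infty\}.$$

Only finite convex combinations occur here. Our main result, Theorem 4.1, is

$$\alpha_f(t)\le\beta_f(t)\le\alpha_f(t)+\gamma_f(t). \tag{4}$$

The number $\gamma_f(t)$ measures the failure of Grothendieck's double limit condition for those elements of $S(t,x,\varepsilon)$ whose norm is at most $2\beta_f(t,x)$. The space and the index set are arbitrary, the gradients may be unbounded, and $f$ may take the value $+\infty$. The proof rests on a local quantitative theorem of Krein–Šmulian type (Theorem 2.2).

Corollary 4.2 carries [12, Theorems 4.8 and 4.11] over to all Banach spaces, with a correction term that vanishes in the reflexive case. Theorem 4.3 gives the estimate for lower limits and shows that it is optimal for *each* bounded set of gradients, taken up to translation. Without the correction, the criterion fails in every nonreflexive space (Corollary 3.2). Together these results answer the question of [12].

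The correction can be reduced when $f(t,\cdot)$ is finite and, on a compactly dense set, is realized by one of denumerably many bounded blocks of constraints (Theorem 4.5). Section 5 treats the admissible sets.

## 2 Properties of weak\* closures and of subgradients

We write $\mathbf B(x,r)$ for closed balls, $\mathbf B_X$ for the unit ball and $\operatorname{cl}^*$ for the weak\* closure. Limits and lower limits as $t\to t_0$ are taken over neighborhoods that include $t_0$. For Ekeland's principle, conjugates and the subdifferential sum rule we refer to [19].

The *defect* $\gamma(A)$ of a set $A\subset X^*$ is the supremum of the numbers

$$\lim_n\lim_m\langle a_n,x_m\rangle-\lim_m\lim_n\langle a_n,x_m\rangle \tag{5}$$

over all bounded sequences $(a_n)$ in $A$ and all sequences $(x_m)$ in $\mathbf B_X$ for which the limits exist. We put $\gamma(\emptyset)=0$. This is the quantitative form of Grothendieck's condition [9] used in [4,7], applied to the pair $(A,\mathbf B_X)$.

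The limits in (5) can always be made to exist by passing to subsequences. Hence $\gamma$ is monotone and translation invariant, and

$$\gamma(A+\eta\mathbf B_{X^*})\le\gamma(A)+2\eta. \tag{6}$$

If $p\in X^*$ and $\phi\in\mathbf B_{X^{**}}$ are weak\* cluster points of $(a_n)$ and $(x_m)$, then (5) equals

$$\lim_n\langle\phi,a_n-p\rangle. \tag{7}$$

Thus $\gamma(A)=0$ if the bounded subsets of $A$ are relatively weakly compact, and in particular if $X$ is reflexive.

Part (a) of the next lemma is the quantitative Krein theorem of [4,7], and (b) is the classical double limit argument. We include the short proofs.

**Lemma 2.1** *Let $A\subset X^*$ be nonempty and bounded. Then*

(a) *$\gamma(\operatorname{conv}A)=\gamma(A)$;*

(b) *$d(y^*,\operatorname{conv}A)\le\gamma(A)$ for every $y^*\in\operatorname{cl}^*\operatorname{conv}A$.*

*Proof* (a) Consider (5) with $a_n\in\operatorname{conv}D$, where $D\subset A$ is countable. Passing to a subsequence of $(x_m)$, assume that $\lim_m\langle a,x_m\rangle$ exists for all $a\in D$. Assign to $a\in D$ the point $u=(u_\infty,u_1,u_2,\dots)$ with $u_m=\langle a,x_m\rangle$ and $u_\infty=\lim_m u_m$.

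The closure $L$ of these points in the product topology is compact and metrizable. Each $u\in L$ is a sequential limit of them, so $u_\infty-\liminf_m u_m\le\gamma(A)$. The convex combinations $a_n$ define probability measures on $L$. If $\mu$ is a weak\* cluster point of these measures, then (5) equals $\int u_\infty\,d\mu-\lim_m\int u_m\,d\mu$. By Fatou's lemma this is at most $\gamma(A)$.

(b) Let $0<c<d(y^*,\operatorname{conv}A)$. Take $\phi\in\mathbf B_{X^{**}}$ with $\langle\phi,a-y^*\rangle>c$ on $\operatorname{conv}A$. Starting from any $a_1\in A$, choose alternately $x_m\in\mathbf B_X$, by Goldstine's theorem, and $a_{m+1}\in\operatorname{conv}A$ so that

$$\langle a_k-y^*,x_m\rangle>c,\qquad |\langle a_{m+1}-y^*,x_k\rangle|<1/m\qquad(k\le m).$$

Passing to subsequences gives $c\le\gamma(\operatorname{conv}A-y^*)=\gamma(A)$. □

A point in the weak\* closure of an unbounded convex set need not lie in the weak\* closure of any bounded part of it. The preceding argument therefore does not apply to such sets. Nevertheless, one bounded part controls the loss.

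**Theorem 2.2** *Let $S\subset X^*$ be nonempty and convex. Put $d:=d(0,S)$ and $d_*:=d(0,\operatorname{cl}^*S)$. Then*

$$d-d_*\le\gamma\big(S\cap\mathbf B(0,2d-d_*)\big).$$

*Proof* We may assume that $d_*<d$. Fix $c,\eta>0$ with $c+3\eta\le d-d_*$. Give $Z:=X\times\mathbb R$ the norm $\|h\|+|s|$, so that $Z^*$ has the maximum norm. Put

$$\widehat S:=\{(a,r):a\in S,\ r\ge\|a\|-c\},\qquad F(z):=\inf_{w\in\widehat S}\langle w,z\rangle .$$

The set $\widehat S$ is convex, and $F$ is concave and upper semicontinuous. We have $F(h,s)=-\infty$ for $s<0$, and

$$F(h,s)=\inf_{a\in S}\{\langle a,h\rangle+s(\|a\|-c)\}\qquad\text{for }s\ge0 .$$

In particular, $F\le d$ on $\mathbf B_Z$, $F(h,0)\le d_*$ for $h\in\mathbf B_X$, and $F(0,1)=d-c>d_*$.

By Ekeland's principle there is $z_0=(h,s)\in\mathbf B_Z$ that satisfies $F(z_0)\ge F(0,1)$ and maximizes $F-\eta\|\cdot-z_0\|$ on $\mathbf B_Z$. Necessarily $s>0$.

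Since $F(0)=0$ and $0$ is interior to $\mathbf B_Z$, the sum rule applies. It gives a supergradient $w=(y^*,r)$ of $F$ at $z_0$ and a functional $v=(v_1,v_2)\in Z^*$ with

$$\|w-v\|\le\eta,\qquad\langle v,z_0\rangle=\|v\|.$$

As $-F$ is a support function, $w\in\operatorname{cl}^*\widehat S$ and $\langle w,z_0\rangle=F(z_0)$. From $\|v\|\le(1-s)\|v\|+sv_2$ and $s>0$ we get $v_2=\|v\|$. Also $\|v\|\le F(z_0)+\eta\le d+\eta$. Consequently

$$\|y^*\|\le r+2\eta,\qquad r\le d+2\eta. \tag{8}$$

Consider the bounded convex set

$$S':=\{a\in S:\ \|a\|\le r+c+\eta,\ \langle a-y^*,h\rangle\le s\eta\}.$$

Since $(y^*,r)\in\operatorname{cl}^*\widehat S$, we have $y^*\in\operatorname{cl}^*S'$. By (8), $S'\subset\mathbf B(0,2d-d_*)$. For $a\in S'$, the inequality

$$\langle a,h\rangle+s(\|a\|-c)\ge F(z_0)=\langle y^*,h\rangle+sr$$

gives $\|a\|\ge r+c-\eta$. Hence $\|a-y^*\|\ge c-3\eta$ by (8). Lemma 2.1(b) now yields

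$$c-3\eta\le\gamma(S')\le\gamma\big(S\cap\mathbf B(0,2d-d_*)\big).$$

Let $\eta\downarrow0$ and then $c\uparrow d-d_*$. □

The rest of this section is needed only for Theorem 4.5.

**Definition 2.3** A set $G\subset X$ is *compactly dense* in an open set $\Omega$ if for every $\rho>0$ there is a nonempty compact set $Q\subset\mathbf B(0,\rho)$ such that every translate of $Q$ contained in $\Omega$ meets $G$.

This property implies density in $\Omega$ and passes to open subsets of $\Omega$. It holds if $\Omega\setminus G$ is Haar null [5], that is, contained in a Borel set all of whose translates are null for some Radon probability measure. Indeed, such a measure charges compact sets of arbitrarily small diameter.

Much smaller sets also qualify. For $u^*\ne0$, the set $\{x:\langle u^*,x\rangle\in\mathbb Q\}$ is meager and Haar null. It is compactly dense in $X$, with short segments serving as $Q$.

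We shall use a standard variant of Goldstine's theorem. Here $p^{**}$ denotes the biconjugate of $p$, defined on $X^{**}$.

**Lemma 2.4** *Let $p_1,\dots,p_k$ be Lipschitz convex functions on $X$, let $V$ be a weak\* neighborhood of $\xi\in X^{**}$, and let $\eta>0$. There is $x\in X\cap V$ with $p_l(x)<p_l^{**}(\xi)+\eta$ for all $l$.*

*Proof* After adding finitely many linear functionals to the list and decreasing $\eta$, we may ignore $V$. If no such $x$ exists, separation in $\mathbb R^k$ gives convex weights $\lambda_l$ with

$$\inf_X\sum\lambda_lp_l\ge\sum\lambda_lp_l^{**}(\xi)+\eta.$$

By Fenchel duality this infimum equals $-\sum\lambda_lp_l^*(u_l)$ for some $u_l\in\operatorname{dom}p_l^*$ with $\sum\lambda_lu_l=0$. It therefore equals $\sum\lambda_l(\langle\xi,u_l\rangle-p_l^*(u_l))$, which is at most $\sum\lambda_lp_l^{**}(\xi)$. This is a contradiction. □

For support functions and $G=X$, the next result is the (I)-generation theorem of Fonf and Lindenstrauss [8]; see also Rodé [15]. The new point is that a compactly dense $G$ suffices. The use of a rapidly convergent series comes from the proofs of James' theorem and of Simons' inequality [16,17]. Translates of compact sets were linked with reflexivity by Matoušková and Stegall [14].

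**Theorem 2.5** *Let $g:X\to\mathbb R$ be continuous and convex, and let $W_1,W_2,\dots\subset X^*$ be convex and weak\* compact. Suppose that*

$$G:=\Big\{x:\partial g(x)\cap\bigcup_nW_n\neq\emptyset\Big\}$$

*is compactly dense in an open set $\Omega$. Then for every $x_0\in\Omega$, the set $\partial g(x_0)$ lies in the norm closed convex hull of $\bigcup_nW_n$.*

*Proof* Suppose that some $x_0^*\in\partial g(x_0)$ lies outside this hull. Shrink $\Omega$ to an open ball of center $x_0$ and radius $3r$ on which $g$ is Lipschitz. Infimal convolution with a large multiple of the norm makes $g$ Lipschitz on $X$ without changing it on $\Omega$.

Now translate, subtract an affine function and rescale, transforming the sets $W_n$ accordingly. We may thus assume that $x_0=0$, $x_0^*=0$, $g(0)=0$ and $g$ is 1-Lipschitz. Then $g^{**}$ is nonnegative and 1-Lipschitz. By separation, there are $\phi\in\mathbf B_{X^{**}}$ and $\theta\in\,]0,1]$ with $\phi\ge\theta$ on every $W_n$.

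Replace $W_n$ by $\operatorname{conv}(W_1\cup\dots\cup W_n)$ and discard finitely many terms. The sets then increase, and all of them meet $\operatorname{dom}g^*$. Define

$$g_n(x):=\sup_{a\in W_n}\{\langle a,x\rangle-g^*(a)\}.$$

These functions are convex and 1-Lipschitz, and $g_n\le g$. At each point of $G$ we have $g_n=g$ for some $n$. The conjugate $g_n^*$ equals $g^*$ on $W_n$ and $+\infty$ elsewhere, because that function is convex and weak\* lower semicontinuous. Hence

$$g_n^{**}(x-s\phi)\le g(x)-\theta s\qquad(x\in X,\ s\ge0). \tag{9}$$

Put

$$s_j:=\frac r4\Big(\frac{\theta}{32}\Big)^{j-1},\qquad \tau_j:=\frac\theta2(1-2^{-j}),\qquad \eta_j:=\frac12(\tau_{j+1}-\tau_j)s_{j+1}.$$

Take $Q\subset\mathbf B(0,\tau_1s_1)$ as in Definition 2.3. We construct points $z_j\in X$ such that

$$g^{**}(z_j+q-s_j\phi)\ge g(z_j+q)-\tau_js_j\qquad(q\in Q). \tag{10}$$

The point $z_1=0$ satisfies (10), since $g^{**}\ge0$.

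Given $z_j$, put $\xi:=z_j-s_j\phi$. There is $z_{j+1}\in\mathbf B(z_j,2s_j)$ such that, for all $q\in Q$,

$$\begin{aligned}
&|g(z_{j+1}+q)-g^{**}(\xi+q)|\le\eta_j,\\
&g_j(z_{j+1}+q)\le g_j^{**}(\xi+q)+\eta_j,\\
&g^{**}(z_{j+1}+q-s_{j+1}\phi)\ge g^{**}(\xi+q-s_{j+1}\phi)-\eta_j .
\end{aligned} \tag{11}$$

Indeed, it suffices to obtain these estimates with $\eta_j/3$ for $q$ in a finite $\eta_j/3$-net of $Q$. The lower estimates then hold on a weak\* neighborhood of $\xi$, since $g^{**}$ is weak\* lower semicontinuous and extends $g$. Lemma 2.4, applied to $g(\cdot+q)$, $g_j(\cdot+q)$ and $\|\cdot-z_j\|$, supplies the upper ones.

By (10) and the convexity of $s\mapsto g^{**}(z_j+q-s\phi)$,

$$g^{**}(\xi+q-s_{j+1}\phi)\ge g^{**}(\xi+q)-\tau_js_{j+1}.$$

Together with (11) and the definition of $\eta_j$, this proves (10) for $j+1$. Moreover, (9)–(11) give

$$(g-g_j)(z_{j+1}+q)\ge(\theta-\tau_j)s_j-2\eta_j\ge\tfrac38\theta s_j\qquad(q\in Q).$$

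The points $z_j$ converge to some $z$ with $\|z\|\le r$ and $\|z-z_{j+1}\|\le4s_{j+1}=\theta s_j/8$. Since $g-g_j$ is 2-Lipschitz,

$$(g-g_j)(z+q)\ge\theta s_j/8>0\qquad\text{for all }j\text{ and all }q\in Q.$$

Thus $z+Q$ is contained in $\Omega$ and misses $G$, contrary to the choice of $Q$. □

## 3 Examples of small Hoffman constants with gradients separated from zero

We first show that every bounded set of positive defect produces an unstable program.

**Theorem 3.1** *Let $A\subset X^*$ be bounded and let $0<\delta<\gamma(A)$. There are $a_n\in A$ and $p,c\in X^*$ such that the program*

$$a_n^*(t):=a_n-p+tc,\qquad b_n(t):=t\qquad(n\in\mathbb N,\ t\in[0,1])$$

*has the following properties:*

(i) *$K_f(t)\ne\emptyset$ and $\beta_f(t)\ge d(0,\operatorname{conv}\{a_n^*(t):n\in\mathbb N\})\ge\delta$ for all $t$;*

(ii) *$\alpha_f(t)\le t\|c\|$ for $t>0$;*

(iii) *$K_f$ is not lower semicontinuous at $0$.*

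*Proof* By (7), after discarding finitely many terms, we find $a_n\in A$, a weak\* cluster point $p_0$ of $(a_n)$ and $\phi\in\mathbf B_{X^{**}}$ with $\langle\phi,a_n-p_0\rangle\ge\delta$ for all $n$.

Put $C:=\operatorname{cl}^*\operatorname{conv}\{a_n:n\in\mathbb N\}$. Let $\lambda\ge0$ be the largest number for which $p:=p_0+\lambda(p_0-a_1)$ belongs to $C$, and put $c:=a_1-p$. Then $\langle\phi,p\rangle\le\langle\phi,p_0\rangle$ and $\langle\phi,c\rangle>0$. Hence $\langle\phi,a_n^*(t)\rangle\ge\delta$, which proves the inequalities in (i).

Clearly $0\in K_f(0)$. For $t>0$, the maximality of $\lambda$ gives $p-tc\notin C$. By separation there is $h\in X$ with $\sup_n\langle a_n^*(t),h\rangle<0$. A large multiple of $h$ lies in $K_f(t)$.

Since $p\in C$, we have $f(t,x)\ge t+t\langle c,x\rangle$, with equality at $x=0$. For $t>0$ this gives $f(t,0)>0$ and $tc\in\partial_xf(t,0)$, so (ii) holds. It also gives $d(0,K_f(t))\ge1/\|c\|$, which proves (iii). □

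**Corollary 3.2** *A Banach space $X$ is reflexive if and only if every program (1) on $X$ with $I=\mathbb N$ and*

$$\inf_{t\in T}d(0,\operatorname{conv}\{a_i^*(t):i\in\mathbb N\})>0$$

*satisfies $\liminf_{t\to t_0}\alpha_f(t)>0$ at each $t_0\in T$. This remains true if one considers only programs with bounded gradients, data affine in $t\in[0,1]$ and nonempty admissible sets.*

*Proof* The reflexive case is [12, Theorem 4.11]; see also Corollary 4.2. Otherwise take $\phi\in X^{**}\setminus X$ of norm one. The hyperplane $\{\phi=1\}$ is weak\* dense in $X^*$ and lies at distance one from zero. By Theorem 2.2, $\gamma(2\mathbf B_{X^*})\ge1$, so Theorem 3.1 applies. □

In the next two examples $X=c_0$, and $(e_n)$ is the unit vector basis of $X^*=\ell_1$. For bounded $A\subset\ell_1$,

$$\gamma(A)\le\sup_{a\in A}\sum_{k\ge2}|a(k)|. \tag{12}$$

To see this, pass in (7) to a coordinatewise convergent subsequence. Then $\limsup_n\|a_n-p\|$ is at most the right-hand side of (12).

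**Example 3.3** Let $\lambda,\mu>0$, and take the constant data $a_n^*=\lambda e_1+\mu e_n$ and $b_n=1$ for $n\ge2$. Every convex combination of the gradients has norm $\lambda+\mu$. Every subgradient of $f$ has first coordinate $\lambda$, and $\lambda e_1$ is a subgradient at $0$. Thus

$$\alpha_f=\lambda,\qquad\beta_f=\lambda+\mu .$$

By (12) the set of gradients has defect at most $\mu$, so the right-hand inequality of (4) is an equality. Here the supremum defining $f$ is attained on the dense open set $\{x:x_n>0\text{ for some }n\ge2\}$.

**Example 3.4** Let $0<\epsilon<1$, $\phi:=(1,\epsilon,\epsilon,\dots)\in\ell_\infty$ and $S:=\{a\in\ell_1:\langle\phi,a\rangle=1\}$. Then $d=1$ and $d_*=0$. Each $a\in S$ satisfies $(1-\epsilon)\sum_{k\ge2}|a(k)|\le\|a\|-1$. By (12),

$$\gamma(S\cap\mathbf B(0,R))\le\frac{R-1}{1-\epsilon}\qquad(R\ge1).$$

For $R<2$ and small $\epsilon$ this is less than $d-d_*$. The factor $2$ in the radius in Theorem 2.2 is therefore optimal.

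## 4 The positiveness of the lower limits in arbitrary Banach spaces

With the conventions $\mathbf B(0,\infty)=X^*$ and $\sup\emptyset=0$, define

$$\gamma_f(t):=\sup_{0<f(t,x)<\infty}\ \inf_{\varepsilon>0}\ \gamma\big(S(t,x,\varepsilon)\cap\mathbf B(0,2\beta_f(t,x))\big).$$

This number does not exceed $\gamma(\operatorname{conv}\{a_i^*(t):i\in I\})$.

**Theorem 4.1** *For every Banach space $X$, every program (1) and every $t\in T$,*

$$\alpha_f(t)\le\beta_f(t)\le\alpha_f(t)+\gamma_f(t).$$

*Proof* We omit $t$ and fix $x$ with $0<f(x)<\infty$.

If $\beta_f(x)<\infty$, choose $a_n\in S(x,1/n)$ with $\|a_n\|\le\beta_f(x)+1/n$. Then

$$\langle a_n,y-x\rangle\le f(y)-f(x)+1/n\qquad(y\in X).$$

Any weak\* cluster point of $(a_n)$ is therefore a subgradient at $x$. Hence $d(0,\partial f(x))\le\beta_f(x)$, which gives the first inequality.

Now let $x^*\in\partial f(x)$. By the biconjugation theorem, the pairs $(a,b)$ with $\langle a,\cdot\rangle+b\le f$ form the weak\* closed convex hull of $\{(a_i^*,r):i\in I,\ r\le b_i\}$. The pair $(x^*,f(x)-\langle x^*,x\rangle)$ is one of them. Along a net from the convex hull converging to this pair, the values at $x$ tend to $f(x)$. Thus $x^*\in\operatorname{cl}^*S(x,\varepsilon)$ for every $\varepsilon>0$.

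The set $S(x,\varepsilon)$ is nonempty and convex, and its distance from zero is at most $\beta_f(x)$. Theorem 2.2 gives

$$d(0,S(x,\varepsilon))\le\|x^*\|+\gamma\big(S(x,\varepsilon)\cap\mathbf B(0,2\beta_f(x))\big).$$

Letting $\varepsilon\downarrow0$, we obtain $\beta_f\le\beta_f(x)\le\|x^*\|+\gamma_f$. It remains to take the infimum over $x$ and $x^*$. □

The convex hull criterion takes the following form.

**Corollary 4.2** *Fix $t$ with $K_f(t)\ne X$. Let $I(t)\subset I$ index a subsystem, of any cardinality, whose solution set is $K_f(t)$. Let $C(t)$ be the convex hull of the gradients of those inequalities of the subsystem that are violated at some point. Put $\delta(t):=d(0,C(t))$. Then*

$$\alpha_f(t)\ge\delta(t)-\gamma\big(C(t)\cap\mathbf B(0,2\delta(t))\big).$$

*Proof* Let $c>0$ be smaller than the right-hand side. By Theorem 2.2, $d(0,\operatorname{cl}^*C(t))>c$. Separation gives $h\in\mathbf B_X$ with $\langle a,h\rangle\le-c$ on $C(t)$.

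If $0<f(t,x)<\infty$, the point $y:=x+c^{-1}f(t,x)h$ solves the subsystem, so $f(t,y)\le0$. For $x^*\in\partial_xf(t,x)$ it follows that

$$f(t,x)\le\langle x^*,x-y\rangle\le c^{-1}\|x^*\|f(t,x).$$

Thus $\|x^*\|\ge c$. □

For proper $f(t,\cdot)$, condition (24) of [12] implies that the subsystem has solution set $K_f(t)$, and condition (25) there says that $\delta(t)\ge\delta$. The defect vanishes in reflexive spaces, and $\alpha_f(t)=\infty$ if $K_f(t)=X$ or $f(t,\cdot)\equiv\infty$. Hence Corollary 4.2 contains [12, Theorems 4.8 and 4.11].

For lower limits, only the defect of the limiting gradients matters. We say that the gradients *approach* a set $A\subset X^*$ if

$$\eta(t):=\sup_{i\in I}d(a_i^*(t),A)\to0\qquad\text{as }t\to t_0 .$$

For example, mappings $a_i^*$ that are equicontinuous at $t_0$ approach $\{a_i^*(t_0):i\in I\}$.

**Theorem 4.3** *Let $A\subset X^*$ be nonempty. If the gradients approach a translate of $A$, then*

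$$\liminf_{t\to t_0}\alpha_f(t)\le\liminf_{t\to t_0}\beta_f(t)\le\liminf_{t\to t_0}\alpha_f(t)+\gamma(\operatorname{conv}A). \tag{13}$$

*If $A$ is bounded, the last term equals $\gamma(A)$, and no smaller nonnegative constant is valid for all such programs.*

*Proof* Translation invariance and (6) give $\gamma_f(t)\le\gamma(\operatorname{conv}A)+2\eta(t)$. Thus (13) follows from Theorem 4.1.

If $A$ is bounded, then $\gamma(\operatorname{conv}A)=\gamma(A)$ by Lemma 2.1(a). For $0<\delta<\gamma(A)$, the gradients in Theorem 3.1 approach $A-p$ as $t\to0$. In that program the lower limit of $\alpha_f$ is zero, while that of $\beta_f$ is at least $\delta$. □

In particular, suppose that the gradients are equicontinuous at $t_0$ and form a relatively weakly compact set at this one parameter. Then, in any Banach space, $\liminf_{t\to t_0}\beta_f(t)>0$ is necessary and sufficient for $\liminf_{t\to t_0}\alpha_f(t)>0$.

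**Remark 4.4** Let $I(t,x,\varepsilon)$ be the set of indices with $\langle a_i^*(t),x\rangle+b_i(t)\ge f(t,x)-\varepsilon$. If $f(t,\cdot)$ is finite, and hence continuous, it is known that

$$\partial_xf(t,x)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\operatorname{conv}\{a_i^*(t):i\in I(t,x,\varepsilon)\};$$

see [10]. For such functions, [12, Theorem 4.14] therefore holds in every Banach space and for every index set.

Continuity is announced in the discussion preceding that theorem, but its statement asks only that the domain have interior points. This is not enough. On $\mathbb R$, take the constraints $x+1\le0$ and $-nx-1\le0$, $n\in\mathbb N$. The domain of $f$ is $[0,\infty[$, and only the first constraint is 1-active there. Nevertheless $\alpha_f=0$. For this reason $S(t,x,\varepsilon)$ is defined through almost active *combinations* of constraints.

The defect is the loss in the worst case. For a particular program it may be enough to compute it on blocks of constraints.

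**Theorem 4.5** *Fix $t$ such that $f(t,\cdot)$ is finite. Let $I_1,I_2,\dots$ be nonempty subsets of $I$ such that each set $\{a_i^*(t):i\in I_n\}$ is bounded and has defect at most $\gamma_0$. Suppose that*

$$G:=\bigcup_n\Big\{x:\ f(t,x)=\sup_{i\in I_n}\big(\langle a_i^*(t),x\rangle+b_i(t)\big)\Big\}$$

*is compactly dense in $X\setminus K_f(t)$. Then*

$$\alpha_f(t)\le\beta_f(t)\le\alpha_f(t)+\gamma_0.$$

*Proof* We omit $t$. Fix $x_0\notin K_f$, $x_0^*\in\partial f(x_0)$ and $\varepsilon>0$. Choose an open ball $\Omega\subset X\setminus K_f$ of center $x_0$ and radius $\rho$ on which $f$ is $L$-Lipschitz, with $2L\rho<\varepsilon$. Put

$$W_n:=\operatorname{cl}^*\operatorname{conv}\{a_i^*:i\in I_n\cap I(x_0,\varepsilon)\}.$$

Let $x\in G\cap\Omega$. There are $n$ and indices $i_k\in I_n$ with $\langle a_{i_k}^*,x\rangle+b_{i_k}\to f(x)$. These affine functions lie below $f$, so $\limsup_k\|a_{i_k}^*\|\le L$. Therefore

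$$\liminf_k\big(\langle a_{i_k}^*,x_0\rangle+b_{i_k}\big)\ge f(x_0)-2L\rho,$$

and $i_k\in I(x_0,\varepsilon)$ for large $k$. Any weak\* cluster point of $(a_{i_k}^*)$ thus belongs to $\partial f(x)\cap W_n$.

By Theorem 2.5, $x_0^*$ lies in the norm closed convex hull of $\bigcup_nW_n$. By Lemma 2.1(b), every $W_n$ is contained in the closed convex set $\{a:d(a,S(x_0,\varepsilon))\le\gamma_0\}$. Hence

$$d(0,S(x_0,\varepsilon))\le\|x_0^*\|+\gamma_0.$$

Let $\varepsilon\downarrow0$ and take the infimum over $x_0$ and $x_0^*$. The remaining inequality is part of Theorem 4.1. □

If $I$ is denumerable, the blocks may be taken to be singletons, with $\gamma_0=0$. For finite $f(t,\cdot)$ we then have $\alpha_f(t)=\beta_f(t)$ in every Banach space, provided the supremum is attained on a set that is compactly dense in $X\setminus K_f(t)$. By Example 3.3, attainment on a dense open set is not sufficient.

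## 5 Lipschitz-like behavior and lower semicontinuity of the admissible sets

We now combine Theorem 4.3 with the argument of [12, Theorem 5.2].

**Theorem 5.1** *Let $X$ be any Banach space and $I$ any index set, and let $K_f(t_0)\neq\emptyset$. Suppose that there are $L,\kappa>0$ such that*

(i) *$\|a_i^*(t)-a_i^*(t')\|\le Ld_T(t,t')$ and $|b_i(t)-b_i(t')|\le Ld_T(t,t')$ for all $i\in I$ and all $t,t'$ in a neighborhood of $t_0$;*

(ii) *$\displaystyle\liminf_{t\to t_0}\beta_f(t)>\gamma\big(\operatorname{conv}\{a_i^*(t_0):i\in I\}\big)+\frac1\kappa$.*

*Then there is a neighborhood $U$ of $t_0$ such that*

$$K_f(t')\cap\mathbf B(0,r)\subset K_f(t)+\kappa L(r+1)d_T(t,t')\,\mathbf B_X\qquad(t,t'\in U,\ r>0).$$

*In particular, $K_f$ is lower semicontinuous at $t_0$.*

*Proof* By Theorem 4.3 there is a neighborhood $U$ on which (i) holds and $\alpha_f>1/\kappa$. For $t\in U$, the function $f(t,\cdot)$ is finite on $K_f(t_0)$ by (i), so it is proper. Therefore $K_f(t)\ne\emptyset$, and (3) holds with some $c>1/\kappa$.

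Let $x\in K_f(t')\cap\mathbf B(0,r)$ with $x\notin K_f(t)$. Then (i) gives $0<f(t,x)\le L(r+1)d_T(t,t')$. By (3),

$$d(x,K_f(t))<\kappa L(r+1)d_T(t,t'),$$

which proves the inclusion. Taking $t'=t_0$ gives the lower semicontinuity. □

The defect in (ii) cannot be replaced by a smaller threshold. For every bounded $A$ and every $0<\delta<\gamma(A)$, Theorem 3.1 provides a program that satisfies (i), has its gradients at $t_0$ in a translate of $A$, and has $\beta_f\ge\delta$. Its admissible sets are all nonempty, yet they are not lower semicontinuous at $t_0$.
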